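\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\II}{\mathbb I}
\newcommand{\cX}{\mathcal X}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\xb}{\mathbf x}
\newcommand{\btheta}{\boldsymbol\theta}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Regret Analysis of Semi-parametric Dynamic Pricing\\ by Conditioning on the Sales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

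\begin{abstract}
In this paper, we give an elementary proof of the main theorem of \cite{FGY} on contextual pricing with a linear market value and an unknown noise distribution of smoothness $m\ge2$. Their policy fits a least squares estimator and a kernel estimator to the same sample, and their proof handles the resulting dependence by chaining. We observe that the least squares estimator is a function of the features and the sale outcomes only, and that the exploration prices are still independent given these. After this conditioning, second and fourth moments suffice: no net, exponential inequality or eigenvalue bound is used. For the unchanged policy we obtain regret $\cO((Td)^{\frac{2m+1}{4m-1}})$ for every horizon $T$ and dimension $d$. This implies the original theorem and removes its logarithmic factors, its lower bound on $T$ and its regularity conditions on the feature distribution. One more paragraph covers $\beta$-mixing features.
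\end{abstract}

\section{Introduction}

A seller who prices products from their features has to learn the demand curve from sales. In a widely used model, the product offered at time $t$ has features $\xb_t\in\RR^d$ and market value
$$
v_t=\btheta_0^\top\tilde\xb_t+z_t,\qquad \tilde\xb_t=(\xb_t^\top,1)^\top,\qquad z_t\sim F,
$$
where neither $\btheta_0$ nor $F$ is known. The seller posts $p_t$ and learns only whether $p_t\le v_t$.

\cite{FGY}, abbreviated below as FGY, proposed a policy that explores with uniform prices, estimates $\btheta_0$ by least squares, estimates $F$ and $F'$ by kernel regression, and then solves the estimated first order condition. Their main result (Theorem 4.1 there) says that if $F$ has smoothness $m\ge 2$, the regret of this policy is at most
\begin{equation}\label{eq:FGY}
C(Td)^{\frac{2m+1}{4m-1}}\log T\,(1+\log T/d)
\end{equation}
whenever $T\ge d^{\frac{2m+1}{m-1}}\max\{C'(\log T+2\log d)^{\frac{4m-1}{m-1}},4\}$. We give a short, self-contained proof of a stronger statement about the same policy.

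\subsection{Related Literatures}

\textbf{Dynamic pricing}. \cite{JN19} studied the linear model with known or parametric noise. For unknown noise, FGY prove \eqref{eq:FGY} through uniform high-probability bounds for the estimators of $F$, of $F'$ and of the optimal price map. Their argument has nine lemmas. It uses concentration of the sample covariance matrix, the inequalities of Hoeffding and Bernstein, and chaining over both the evaluation point and the parameter $\btheta$. The extensions to non-parametric utilities by \cite{CCGL} and to strategic buyers by \cite{ZLZ} also proceed through uniform error bounds. The latter authors point out that the smoothness of the design densities follows from the exploration design and the smoothness of $F$, a fact from which we also benefit.

Other policies are now known to have smaller regret. The rate $\tilde\cO_d(T^{\frac{m+1}{2m+1}})$ was obtained by \cite{WC} for $m=2$, by \cite{Han} for general $m$, and by \cite{Gong} without unimodality, using layered elimination and martingale concentration. \cite{Orbit} reach $\tilde\cO(T^{\frac{2m-1}{4m-3}}+\sqrt{dT})$ for general contexts by a reduction to bandit convex optimization. Under a feature diversity condition, \cite{Chai} obtain $\tilde\cO_d(T^{\max\{1/2,\,3/(2m+1)\}})$ with a utility estimate taken from a separate initial sample. These results do not bound the regret of the FGY policy. For that policy we know of no proof of \eqref{eq:FGY} simpler than the original one.

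\textbf{Semi-parametric and non-parametric statistical estimation}. Each of our devices has a precedent. \cite{KS} express a binary regression through the densities of the index in the two response classes, and conditioning on the responses is the usual view of case-control data \citep{PP}. Controlling least squares predictions by exchangeable leverage scores goes back to \cite{FW}; see also \cite{MVZ}. Bounding an error process by a small deterministic drift plus one random variable follows \citet[Lemma 4.1]{KP}, although we derive our bound from the fundamental theorem of calculus. The kernel bias calculation is standard \citep{Tsy}, and the blocking step for dependent features is as in \cite{Yu}. We have not seen conditioning on the responses used to decouple the two estimators of this policy.

\subsection{Our Contributions}

First, we remove the main difficulty, the reuse of one sample for two estimators, by an exact conditional independence (Lemma \ref{lem:cond}). No supremum over $\btheta$ is taken and the sample is not split. Second, we measure the kernel error relative to the distance from the optimal price (Lemma \ref{lem:kernel}). This needs only a fourth moment and loses no logarithm. Third, we bound the errors of the fitted values and never the error of the parameter (Lemma \ref{lem:ls}), so the covariance of the features plays no role. Table \ref{tab} compares the two proofs. The policy, the identity \eqref{eq:unbiased}, the quadratic bound on lost revenue and the sum over episodes are as in FGY. None of their lemmas is invoked.

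\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c||c|c}
\hline
 & FGY & This work\\ \hline
Least squares & covariance concentration & trace of a projection\\
Reuse of the sample & chaining over $\btheta$ & Bayes' rule\\
Random evaluation point & chaining, Bernstein, Hoeffding & a fourth moment\\
Feature distribution & norm, eigenvalue, density conditions & only $0\le v_t\le B$\\
Regret$/(Td)^{\frac{2m+1}{4m-1}}$ & $\cO(\log T(1+\log T/d))$, large $T$ & $\cO(1)$, all $T$\\ \hline
\end{tabular}
\caption{Two analyses of the same policy.}\label{tab}
\end{table}

\subsection{Notation}

We put $\gamma=\frac{2m+1}{4m-1}$ and write $\II$ for indicators. A \emph{constant} depends only on the quantities $m,B,\delta_z,c_\phi,\eta,L,K,\ell_0$ introduced below. In particular it does not depend on $T$, $d$, $\btheta_0$ or the law of the features. The relation $a\lesssim a'$ means $a\le Ca'$ for a constant $C$.

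\subsection{Roadmap}

The model is set out in \S\ref{sec:setting}, and \S\ref{sec:alg} contains the policy and an outline of the argument. The lemmas and theorems are stated in \S\ref{sec:results} and their scope is discussed in \S\ref{sec:disc}. Appendix \ref{app:iid} is the whole proof of the main theorem, and Appendix \ref{app:mix} treats dependent features.

\section{Problem Setting}\label{sec:setting}

Let $\mu_t=\btheta_0^\top\tilde\xb_t$, $v_t=\mu_t+z_t$ and $y_t=\II\{v_t\ge p_t\}$. The features $\xb_t\in\RR^d$, $d\ge1$, are i.i.d.\ except in \S\ref{sec:mix}. The noises $z_t$ are i.i.d.\ and independent of the features, with mean zero, continuous c.d.f.\ $F$ and support $I=[-\delta_z,\delta_z]$. Market values lie in a known interval $[0,B]$. Hence, almost surely,
\begin{equation}\label{eq:range}
\delta_z\le\mu_t\le B-\delta_z,\qquad\text{that is,}\qquad I\subseteq[-\mu_t,B-\mu_t].
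\end{equation}
If $p_t^*$ maximizes the expected revenue $p(1-F(p-\mu_t))$, the regret is
$$
\mathrm{Regret}(T)=\EE\sum_{t=1}^T\big(p_t^*\,\II\{v_t\ge p_t^*\}-p_t\,\II\{v_t\ge p_t\}\big).
$$
FGY take the maximum of this quantity over $\btheta_0$ and the feature distribution. Our bounds are uniform in both.

\begin{assumption}\label{ass:phi}
On $(-\delta_z,\delta_z)$ we have $F'>0$, and $\phi(u)=u-\frac{1-F(u)}{F'(u)}$ satisfies $\phi'\ge c_\phi>0$. The range of $\phi$ contains $[\delta_z-B,-\delta_z]$.
\end{assumption}

The price $\mu_t+u$ has expected revenue $\rho_t(u)=(\mu_t+u)(1-F(u))$. This function is continuous, increases to the left of $I$, vanishes to the right of $I$, and has derivative $-F'(u)(\phi(u)+\mu_t)$ inside $I$. Therefore $p_t^*=\mu_t+\phi^{-1}(-\mu_t)$.

\begin{remark}\label{rem:phi}
This is Assumption 2.1 of FGY. The range condition only says that $\phi^{-1}(-\mu)$ exists for all $\mu$ allowed by \eqref{eq:range}, which their definition of the policy requires. It is automatic for $F\in C^1(\RR)$. Indeed, then $F'(-\delta_z)=0$, so $\phi\to-\infty$ at the left endpoint. If $\phi\le-\delta_z$ everywhere, then $F'/(1-F)\le1/\delta_z$ on $(0,\delta_z)$, so $\log(1-F)$ is bounded there, contradicting $F(\delta_z)=1$.
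\end{remark}

\section{Algorithm and Basic Regret Analysis}\label{sec:alg}

\subsection{The Algorithm of Fan, Guo and Yu}

\begin{algorithm}[ht]
\caption{The FGY policy}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $B$, smoothness $m$, kernel $K$, initial length $\ell_0$.
\FOR{$k=1,2,\dots$}
\STATE Let $\ell_k=2^{k-1}\ell_0$, $n=n_k=\lceil(\ell_kd)^\gamma\rceil$ and $b=n^{-1/(2m+1)}$. Episode $k$ consists of the periods $\ell_k,\dots,2\ell_k-1$.
\STATE \textbf{Exploration.} In the first $\min\{n,\ell_k\}$ periods, a set denoted by $I_k$, post independent prices $p_t\sim\mathrm{Unif}(0,B)$. If $n\ge\ell_k$, go to the next episode.
\STATE \textbf{Estimation.} Let $\hat\btheta$ minimize $\sum_{t\in I_k}(By_t-\btheta^\top\tilde\xb_t)^2$. For $i\in\{0,1\}$ put
$$
h_i(u)=\frac1{nb}\sum_{t\in I_k}\II\{y_t=i\}\,K\Big(\frac{p_t-\hat\btheta^\top\tilde\xb_t-u}{b}\Big),
$$
and let $\hat F=h_0/(h_0+h_1)$ and $\hat\phi(u)=u-(1-\hat F(u))/\hat F'(u)$.
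\STATE \textbf{Exploitation.} In each remaining period post $\hat\btheta^\top\tilde\xb_t+\hat\phi^{-1}(-\hat\btheta^\top\tilde\xb_t)$, clipped to $[0,B]$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

In Algorithm \ref{alg}, $\hat F$ is the Nadaraya--Watson estimator of FGY: their $h_k$ and $f_k$ are our $h_1$ and $h_0+h_1$. If the least squares minimizer is not unique, we take the one of least norm. Prices before time $\ell_0$ are arbitrary in $[0,B]$.

Since $\hat\phi$ need not be monotone, its inverse needs a convention. We use the one that FGY give in the proof of their Lemma 4.4. Fix a compact interval $J\subset(-\delta_z,\delta_z)$ whose interior contains $J_0=\phi^{-1}([\delta_z-B,-\delta_z])$, and let $\hat\phi^{-1}(a)$ be the smallest solution of $\hat\phi(u)=a$ in $J$. Our proof allows any measurable choice of solution in $J$, and any price in $[0,B]$ when there is none. By compactness there is $\eta>0$ with
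\begin{equation}\label{eq:eta}
J_0+[-\eta,\eta]\subseteq J,\qquad J+[-2\eta,2\eta]\subseteq I,\qquad F'\ge\eta\ \text{ on }J.
\end{equation}
The constant $\eta$ plays the role of $c_{F'}$ and $\delta_{F'}$ in their proof.

\subsection{Main Idea for Regret Analysis}\label{sec:idea}

We fix the following notation for all the lemmas. Take one exploitation period and label it $\star$. Label the exploration periods of its episode $1,\dots,n$. Put
$$
w_t=p_t-\mu_t,\qquad \Delta_t=(\hat\btheta-\btheta_0)^\top\tilde\xb_t,\qquad u_\star=\phi^{-1}(-\mu_\star)\in J_0,\qquad \eps=b^{m-1}.
$$
Let $\cX$ be the $\sigma$-field generated by all the features, including $\xb_\star$, and let $\cG=\sigma(\cX,y_1,\dots,y_n)$. Since an exploration price is uniform on $[0,B]$ and $v_t\in[0,B]$,
\begin{equation}\label{eq:unbiased}
\PP(y_t=1\mid\cX)=\EE[v_t\mid\cX]/B=\mu_t/B,\qquad t=1,\dots,n.
\end{equation}
The functions $h_0$ and $h_1$ estimate
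$$
q_0=F/B\qquad\text{and}\qquad q_1=(1-F)/B.
$$

Here is an outline, for fixed $d$. We need $h_i'$ to be accurate to order $\eps=n^{-1/2}b^{-3/2}$. Its summands are dependent because they all contain $\hat\btheta$. Replacing $\hat\btheta$ by $\btheta_0$ term by term gives an error bound of order $n^{-1/2}b^{-2}$, which is too large. However, $\hat\btheta$ is $\cG$-measurable, and given $\cG$ the prices are independent with explicit densities. So, given $\cG$, $h_i$ is an ordinary kernel density estimator based on independent observations, the $t$-th of which is shifted by a fixed number $\Delta_t$. Its moments can be computed directly. They give a price error of order $\eps$ and thus a regret of order $\eps^2$ per period.

\section{Regret Results on the Policy}\label{sec:results}

\subsection{Result under Independence Settings}

We state two more conditions and four lemmas, and then the theorem.

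\begin{assumption}\label{ass:F}
For an integer $m\ge2$, the functions $F,F',\dots,F^{(m-1)}$ are $L$-Lipschitz on $I$.
\end{assumption}

\begin{assumption}\label{ass:K}
The kernel $K$ vanishes outside an interval $[-R,R]$, both $K$ and $K'$ are Lipschitz, $\int K=1$, and $\int s^jK(s)\ud s=0$ for $1\le j\le m-1$.
\end{assumption}

\begin{remark}\label{rem:ass}
Both conditions follow from those of FGY. Assumption \ref{ass:K} is their Assumption 4.4. By \eqref{eq:range}, $w_t$ has density $1/B$ on $I$, so their function $h_{\btheta_0}$ equals $(1-F)/B$ there. Their Assumption 4.3, used at $\btheta=\btheta_0$ only, therefore makes $F$ continuous and $F^{(m)}$ Lipschitz on $I$ with constant $Bl_f$. As $0\le F\le1$, the Taylor polynomial of $F$ of degree $m$ at $0$ is bounded on $I$ by $1+Bl_f\delta_z^{m+1}$. This bounds its coefficients, and hence $F',\dots,F^{(m)}$ on $I$, in terms of $m,B,l_f,\delta_z$.
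\end{remark}

The first lemma controls the fitted values, inside and outside the sample.

\begin{lemma}\label{lem:ls}
We have $\EE\big[\frac1n\sum_{t=1}^n\Delta_t^2\big]\lesssim d/n$ and $\EE\min\{\Delta_\star^2,1\}\lesssim d/n$.
\end{lemma}

The second is the key observation. Write $q_{t,i}=q_i\,\II_{[-\mu_t,B-\mu_t]}$ and $\pi_{t,i}=\PP(y_t=i\mid\cX)$. By \eqref{eq:range} and \eqref{eq:unbiased}, $\pi_{t,i}\ge\delta_z/B$.

\begin{lemma}\label{lem:cond}
Given $\cG$, the variables $w_1,\dots,w_n$ are independent, and $w_t$ has density $q_{t,y_t}/\pi_{t,y_t}\le1/\delta_z$.
\end{lemma}

The third bounds the kernel error, allowing it to grow slowly away from $u_\star$.

\begin{lemma}\label{lem:kernel}
Let Assumptions \ref{ass:phi}, \ref{ass:F} and \ref{ass:K} hold, let $Rb\le\eta$, and let $0<\lambda\le1$. There is a random variable $Z\ge0$ with $\EE Z^2\lesssim\lambda^{-2}b^{2m-2}+d\,b^{2m-1}$ such that
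\begin{equation}\label{eq:cone}
e(u):=\max_{i,j\in\{0,1\}}\big|h_i^{(j)}(u)-q_i^{(j)}(u)\big|\le Z+\lambda|u-u_\star|\qquad\text{for all }u\in J.
\end{equation}
\end{lemma}

For small $\lambda$ the slope of $\phi$ absorbs the last term, which leads to the fourth lemma.

\begin{lemma}\label{lem:period}
Under Assumptions \ref{ass:phi}, \ref{ass:F} and \ref{ass:K}, the expected regret in period $\star$ is $\lesssim b^{2m-2}+d\,b^{2m-1}$.
\end{lemma}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:phi}, \ref{ass:F} and \ref{ass:K}, there is a constant $C$ such that Algorithm \ref{alg} satisfies
$$
\mathrm{Regret}(T)\le C\,(Td)^{\frac{2m+1}{4m-1}}\qquad\text{for all }T\ge1\text{ and }d\ge1.
$$
\end{theorem}

\begin{remark}
By Remarks \ref{rem:phi} and \ref{rem:ass}, and since $\log T\ge1$ for $T\ge4$, this implies Theorem 4.1 of FGY. We do not use their bounds on $\|\btheta_0\|$ and $\|\xb_t\|$, their Assumptions 4.1 and 4.2, or their Assumption 4.3 at any $\btheta\ne\btheta_0$.
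\end{remark}

\subsection{Result under Strong-mixing Features}\label{sec:mix}

Independence of the features is needed only for the second bound of Lemma \ref{lem:ls}. Let $\beta_\tau$ be the $\beta$-mixing coefficient of $(\xb_t)$. That is, $\beta_\tau$ is the supremum over $l$ of the total variation distance between the joint law of $(\xb_t)_{t\le l}$ and $(\xb_t)_{t\ge l+\tau}$ and the product of their laws.

\begin{theorem}\label{thm:mix}
Theorem \ref{thm:main} remains true if the features are strictly stationary with $\beta_\tau\le e^{-c\tau}$ for some $c>0$. The constant then also depends on $c$.
\end{theorem}

This implies Theorem 4.2 of FGY, without its factor $\log^4T$ and its condition on joint densities.

\section{Discussion}\label{sec:disc}

\begin{itemize}
\item[1.] [Dimension] Lemma \ref{lem:period} holds for any exploration length $n$. With the choice $n_k=\lceil\max\{\ell_k^\gamma,(\ell_kd)^{\frac{2m+1}{4m}}\}\rceil$, the summation in \S\ref{pf:main} gives regret $\lesssim T^\gamma+(Td)^{\frac{2m+1}{4m}}$. The leading term in $T$ is then free of $d$.
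\item[2.] [The search interval] As in FGY, the interval $J$ must be compatible with $F$ in the sense of \eqref{eq:eta}. We inherit this feature of their policy and do not study data-driven choices of $J$.
\item[3.] [Scope] We bypass the uniform high-probability bounds of FGY and do not reprove them. We do not treat their separate result for super smooth noise. The exponent $\gamma$ is not minimax optimal, as the works cited in the introduction show.
\end{itemize}

\section{Conclusion}

The regret bound for the FGY policy follows from Bayes' rule and moment calculations. The reason is that the parametric estimator sees the prices only through the sales, so fixing the sales fixes the estimator and leaves the prices independent. Lemma \ref{lem:cond} applies equally to any other estimator computed from the features and the sales alone, such as the Lasso, and may shorten the analysis of policies built on those.

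\appendix

\section{Proof under the time-independent feature setting}\label{app:iid}

We use the notation of \S\ref{sec:idea}. Note that $n=b^{-(2m+1)}$ and $b\le1$.

\subsection{Proof of Lemma \ref{lem:ls}}

Given $\cX$, the variables $\xi_t=By_t-\mu_t$ are independent, centered by \eqref{eq:unbiased}, and of variance at most $B^2$. Let $P$ be the orthogonal projection onto the column space of the matrix with rows $\tilde\xb_1^\top,\dots,\tilde\xb_n^\top$. It fixes $(\mu_t)_{t\le n}$ and maps $(By_t)_{t\le n}$ to the fitted values, so $(\Delta_t)_{t\le n}=P\xi$. Hence, for every $\cX$-measurable $a\in\RR^n$,
\begin{equation}\label{eq:proj}
\EE\Big[\sum_{t=1}^n\Delta_t^2\,\Big|\,\cX\Big]\le B^2\operatorname{tr}P\le B^2(d+1),\qquad
\EE\Big[\Big(\sum_{t=1}^na_t\Delta_t\Big)^2\,\Big|\,\cX\Big]\le B^2\|a\|_2^2.
\end{equation}
This gives the first claim.

Now append the row $\tilde\xb_\star^\top$, and let $H$ be the corresponding projection in $\RR^{n+1}$. It fixes $(\Delta_1,\dots,\Delta_n,\Delta_\star)$, so $(1-H_{\star\star})\Delta_\star=\sum_{t=1}^nH_{\star t}\Delta_t$. As $0\le H_{\star\star}\le1$,
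$$
\min\{|\Delta_\star|,1\}\le H_{\star\star}+(1-H_{\star\star})|\Delta_\star|=H_{\star\star}+\Big|\sum_{t=1}^nH_{\star t}\Delta_t\Big|.
$$
Since $H_{\star\star}^2+\sum_{t=1}^nH_{\star t}^2=H_{\star\star}$, the second part of \eqref{eq:proj} yields
\begin{equation}\label{eq:lev}
\EE\min\{\Delta_\star^2,1\}\le2(1+B^2)\,\EE H_{\star\star}.
\end{equation}
The $n+1$ rows are exchangeable, so $\EE H_{\star\star}=\EE[\operatorname{tr}H]/(n+1)\le(d+1)/(n+1)$. \qed

\subsection{Proof of Lemma \ref{lem:cond}}

Given $\cX$, the pairs $(w_t,z_t)$ are independent, $w_t$ is uniform on $[-\mu_t,B-\mu_t]$ and independent of $z_t$, and $y_t=\II\{z_t\ge w_t\}$. So $(w_t,y_t)_{t\le n}$ has density $\prod_tq_{t,y_t}(w_t)$ with respect to the product of Lebesgue and counting measures. Dividing by the probability $\prod_t\pi_{t,y_t}$ of $(y_t)_{t\le n}$ gives the stated product density. The bound follows from $q_i\le1/B$ and $\pi_{t,i}\ge\delta_z/B$. \qed

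\subsection{Proof of Lemma \ref{lem:kernel}}

It suffices to construct $Z$ for each of the four pairs $(i,j)$ and add the results. Fix $i$. Let $K''$ be a bounded Borel version of the a.e.\ derivative of $K'$ that vanishes outside $[-R,R]$. For $j=0,1,2$ write
\begin{equation}\label{eq:hj}
h_i^{(j)}(u)=\frac{(-1)^j}{nb^{j+1}}\sum_{t=1}^n\II\{y_t=i\}\,K^{(j)}\Big(\frac{w_t-\Delta_t-u}{b}\Big).
\end{equation}
All the $\Delta_t$ and $u_\star$ are $\cG$-measurable. Expectations given $\cG$ are integrals against the densities of Lemma \ref{lem:cond}, so they are defined for all $u$ at once.

\medskip\noindent\textbf{Step I: the conditional mean.} Let $j\in\{0,1\}$, $u\in J$ and $\omega_t=\II\{y_t=i\}/\pi_{t,i}\le B/\delta_z$. By Lemma \ref{lem:cond} and a change of variable,
$$
\EE[h_i^{(j)}(u)\mid\cG]=\frac1n\sum_{t=1}^n\omega_t\,(-b)^{-j}\int K^{(j)}(s)\,q_{t,i}(u+bs+\Delta_t)\ud s.
$$
For $|s|\le R$ we have
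$$
|q_{t,i}(u+bs+\Delta_t)-q_i(u+bs)|\le B^{-1}\max\{L,1/\eta\}\,|\Delta_t|.
$$
Indeed, if $|\Delta_t|\le\eta$, both arguments lie in $I$ by \eqref{eq:eta} and $Rb\le\eta$, and on $I$ the function $q_{t,i}=q_i$ is $L/B$-Lipschitz. If $|\Delta_t|>\eta$, it is enough that both values lie in $[0,1/B]$. Next, integration by parts (if $j=1$) and a Taylor expansion of $q_i^{(j)}$ to degree $m-1-j$ give, by Assumptions \ref{ass:F} and \ref{ass:K},
$$
(-b)^{-j}\int K^{(j)}(s)\,q_i(u+bs)\ud s=\int K(s)\,q_i^{(j)}(u+bs)\ud s=q_i^{(j)}(u)+\cO(b^{m-j}).
$$
Combining the three displays,
$$
D:=\sup_{u\in J}\big|\EE[h_i^{(j)}(u)\mid\cG]-q_i^{(j)}(u)\big|\lesssim\frac1{nb}\sum_{t=1}^n|\Delta_t|+\eps+\Big|\frac1n\sum_{t=1}^n\omega_t-1\Big|.
$$
Given $\cX$, the $\omega_t$ are independent and bounded with mean $1$. So the Cauchy--Schwarz inequality and the first bound of Lemma \ref{lem:ls} give
\begin{equation}\label{eq:D}
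\EE D^2\lesssim\frac d{nb^2}+\eps^2+\frac1n\lesssim d\,b^{2m-1}+\eps^2.
\end{equation}

\medskip\noindent\textbf{Step II: the fluctuation at one point.} For $j=0,1,2$ let $N_j(u)=h_i^{(j)}(u)-\EE[h_i^{(j)}(u)\mid\cG]$. By Lemma \ref{lem:cond}, given $\cG$ the terms of the sum in \eqref{eq:hj} are independent, bounded by a constant, and non-zero with probability at most $2Rb/\delta_z$. Their centered versions $\zeta_t$ thus have conditional second and fourth moments $\lesssim b$. Independent centered variables satisfy $\EE(\sum\zeta_t)^4\le\sum\EE\zeta_t^4+3(\sum\EE\zeta_t^2)^2$. Since $nb\ge1$, it follows that
\begin{equation}\label{eq:fourth}
\EE[N_j(u)^4\mid\cG]\lesssim\frac{(nb)^2}{(nb^{j+1})^4}=b^{4(m-j)}\qquad\text{for all }u\in\RR.
\end{equation}

\medskip\noindent\textbf{Step III: the fluctuation at all points.} Let $j\in\{0,1\}$. By Fubini's theorem $N_j$ is an indefinite integral of $N_{j+1}$, so $N_j(u)^4=N_j(u_\star)^4+4\int_{u_\star}^uN_j^3N_{j+1}$. Divide by $(\eps+|u-u_\star|)^2$, and note that $|s-u_\star|\le|u-u_\star|$ for $s$ between $u_\star$ and $u$. This gives
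$$
M:=\sup_{u\in\RR}\frac{N_j(u)^4}{(\eps+|u-u_\star|)^2}\le\frac{N_j(u_\star)^4}{\eps^2}+4\int_\RR\frac{|N_j(s)|^3\,|N_{j+1}(s)|}{(\eps+|s-u_\star|)^2}\ud s.
$$
By \eqref{eq:fourth} and $m\ge2$, we have $\EE[N_j(s)^4\mid\cG]\lesssim\eps^4$ and $\EE[N_{j+1}(s)^4\mid\cG]\lesssim1$. By H\"older's inequality, the numerator of the integrand has conditional mean $\lesssim\eps^3$. Since $\int_\RR(\eps+|s|)^{-2}\ud s=2/\eps$, we obtain $\EE M\lesssim\eps^2$. Finally, the AM--GM inequality gives
$$
|N_j(u)|\le M^{1/4}(\eps+|u-u_\star|)^{1/2}\le\frac{\sqrt M}{4\lambda}+\lambda\eps+\lambda|u-u_\star|.
$$
In view of \eqref{eq:D}, the variable $Z=D+\sqrt M/(4\lambda)+\lambda\eps$ has the required properties. \qed

\subsection{Proof of Lemma \ref{lem:period}}

The expected regret of one period is at most $B$, so we may assume $Rb\le\eta$. By the quotient rule,
$$
\hat\phi(u)=u-\frac{h_1(h_0+h_1)}{h_0'h_1-h_0h_1'}(u),\qquad \phi(u)=u-\frac{q_1(q_0+q_1)}{q_0'q_1-q_0q_1'}(u).
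$$
On $J$ the $q_i$ and $q_i'$ are bounded, $q_0+q_1=1/B$, and $q_0'q_1-q_0q_1'=F'/B^2\ge\eta/B^2$. Hence there are constants $c_1,C_1>0$ with the following property. If $u\in J$ and $e(u)\le c_1$, then $h_0+h_1$ and $h_0'h_1-h_0h_1'$ are positive at $u$, and $|\hat\phi(u)-\phi(u)|\le C_1e(u)$.

Take $Z$ from Lemma \ref{lem:kernel} with $\lambda=\min\{1,\,c_1/(4\delta_z),\,c_\phi/(2C_1)\}$, and put
$$
r=2(C_1Z+|\Delta_\star|)/c_\phi .
$$
Fix a constant $c_2>0$ so small that $Z+|\Delta_\star|\le c_2$ implies $Z\le c_1/2$ and $r+|\Delta_\star|<\eta$.

Suppose first that $Z+|\Delta_\star|\le c_2$. Then $e\le c_1$ on $J$ by \eqref{eq:cone}, so $\hat\phi$ is continuous on $J$. The policy looks for a zero of $\psi(u)=\hat\phi(u)+\mu_\star+\Delta_\star$ in $J$. Since $\mu_\star=-\phi(u_\star)$, we have on $J$
$$
\big|\psi(u)-(\phi(u)-\phi(u_\star))\big|\le C_1e(u)+|\Delta_\star|\le\frac{c_\phi}2\big(r+|u-u_\star|\big).
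$$
As $\phi'\ge c_\phi$, it follows that $\psi(u)$ has the strict sign of $u-u_\star$ whenever $|u-u_\star|>r$. By \eqref{eq:eta} this applies at both endpoints of $J$. Thus $\psi$ has a zero in $J$, and every such zero $\hat u$ satisfies $|\hat u-u_\star|\le r$.

The price before clipping is $\mu_\star+(\hat u+\Delta_\star)$, and $|\hat u+\Delta_\star-u_\star|\le r+|\Delta_\star|<\eta$. So $\hat u+\Delta_\star\in J$, and by \eqref{eq:range} no clipping occurs. The derivative $\rho_\star'(u)=1-F(u)-(\mu_\star+u)F'(u)$ vanishes at $u_\star$ and is $(2+B)L$-Lipschitz on $I$. Therefore the regret of period $\star$, given the features and the exploration data, is
$$
\rho_\star(u_\star)-\rho_\star(\hat u+\Delta_\star)\lesssim(r+|\Delta_\star|)^2\lesssim(Z+|\Delta_\star|)^2.
$$

If instead $Z+|\Delta_\star|>c_2$, this conditional regret is at most $B$. In both cases it is
$$
\lesssim\min\{(Z+|\Delta_\star|)^2,1\}\le2Z^2+2\min\{\Delta_\star^2,1\}.
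$$
Take expectations, and apply Lemmas \ref{lem:ls} and \ref{lem:kernel} together with $d/n\le d\,b^{2m-1}$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

An exploration period costs at most $B$. By Lemma \ref{lem:period}, an exploitation period costs $\lesssim d\,b^{2m-2}$. Since $(\ell_kd)^\gamma\le n_k\le2(\ell_kd)^\gamma$, the regret of episode $k$, or of any part of it, is
$$
\lesssim n_k+\ell_kd\;n_k^{-\frac{2m-2}{2m+1}}\lesssim(\ell_kd)^\gamma+(\ell_kd)^{1-\frac{2m-2}{4m-1}}=2(\ell_kd)^\gamma.
$$
The periods before $\ell_0$ cost at most $B\ell_0$, and only episodes with $\ell_k\le T$ have started by time $T$. Summing the geometric series,
$$
\mathrm{Regret}(T)\lesssim1+\sum_{k:\,\ell_k\le T}(\ell_kd)^\gamma\lesssim(Td)^\gamma .
$$
This proves the theorem. \qed

\section{Proof under the strong-mixing feature setting}\label{app:mix}

Appendix \ref{app:iid} uses independence of the features only in the line after \eqref{eq:lev}. By the end of the proof of Lemma \ref{lem:period}, Theorem \ref{thm:mix} follows once we show that $\EE\min\{\Delta_\star^2,1\}\lesssim d\,b^{2m-1}$. Here constants may also depend on $c$.

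Let $\tau=\lceil2c^{-1}\log(n+1)\rceil$, $s=\lfloor n/\tau\rfloor$ and $A=\{1+l\tau:0\le l<s\}$. Define $H$ from the rows indexed by $A\cup\{\star\}$ only. The derivation of \eqref{eq:lev} is unchanged, with $a_t=0$ for $t\notin A$ in \eqref{eq:proj}. These $s+1$ periods are at least $\tau$ apart, because $\star$ comes after period $n$. By $s$ applications of the definition of $\beta_\tau$ and the triangle inequality, the joint law of their features is within $s\beta_\tau$ in total variation of an i.i.d.\ law. Under the i.i.d.\ law, $H_{\star\star}\in[0,1]$ has mean at most $(d+1)/(s+1)$. Hence
$$
\EE H_{\star\star}\le\frac{d+1}{s+1}+s\beta_\tau\le\frac{(d+1)\tau+1}{n}\lesssim\frac{d\log(n+1)}n\lesssim d\,n^{-\frac{2m-1}{2m+1}}=d\,b^{2m-1},
$$
and \eqref{eq:lev} completes the proof. \qed

\end{document}
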